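# ON THE POINTWISE CONVERGENCE OF DECONVOLUTION BY MOLLIFICATION

Claude

*Autonomous unpublished manuscript*

Smoothing with a Gaussian mollifier recovers a density at almost every point. We ask whether regularization by mollification does the same in deconvolution, at least with exact data. In general it does not. Suppose that the noise has the stationary law of an AR(1) process with uniform innovations and any nonzero coefficient. Then there is a continuous density on the line whose reconstructions are unbounded at *every* point. The same density defeats Tikhonov regularization and spectral cutoff. In the positive direction, we prove two almost everywhere convergence theorems, for regular mollifiers and noise whose characteristic function is almost everywhere nonzero. The first covers all densities with some Besov smoothness. The second covers all square-integrable densities, provided that the modulus of the characteristic function is close in logarithmic mean to a monotone envelope (a power function in dimension two or more). It applies to finite moving averages of uniform errors. For a single uniform error, however, the convergence need not be dominated in $L^2$.

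## 1. INTRODUCTION

Recovering a density from observations with additive noise is a standard ill-posed problem. Deconvolution kernels (Stefanski and Carroll, 1990; Fan, 1991) divide by the characteristic function of the noise. When this function has zeros, one may use truncation (Devroye, 1989), a ridge parameter (Hall and Meister, 2007), Tikhonov regularization (Carrasco and Florens, 2011), or kernels adapted to the zeros (Goldenshluger and Kim, 2021).

Hohage, Maréchal, Simar, and Vanhems (2024), henceforth HMSV, proposed regularization by mollification, whose variational form had been analyzed by Alibaud, Maréchal, and Saesor (2009). The method aims at a smoothed version $\varphi_\beta*f$ of the density $f$. It has one parameter and is defined for any noise. HMSV study its consistency and rates in $L^2$, and Karamehmedović, Maréchal, and Petrov (2026) do so on the circle. Karamehmedović, Maréchal, Carøe, and Baalbaki (2025) let $\beta$ depend on the position. They obtain pointwise convergence by dominated convergence in the frequency variable, an argument suited to integrable $\hat f$.

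The target $\varphi_\beta*f$ needs no such condition. For the usual mollifiers it converges almost everywhere, and it converges uniformly if $f$ is continuous and vanishes at infinity. In this paper, we ask whether the reconstruction inherits this behavior. As far as we know, the question has not been considered.

The answer depends on the noise. On the line, for square-integrable densities, we find three regimes:

1. Under the two-sided decay conditions of HMSV, the reconstruction converges almost everywhere and has a majorant in $L^2$.
2. For a finite sum of independent uniform errors, it still converges almost everywhere. Already for one uniform error, the majorant may fail to exist.
3. For $\sum_{j\ge0}q^jU_j$, with i.i.d. uniform $U_j$ and any $0<|q|<1$, it can diverge at every point, even for a continuous density.

The third statement is our main result. The noise there is symmetric, log-concave, compactly supported, and infinitely differentiable. We prove that, along arithmetic progressions, the size of its characteristic function realizes every finite permutation. Mollification admits frequencies according to this size, and so it performs arbitrary rearrangements of Fourier series.

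Section 2 fixes the setting and relates mollification to a summation method. Section 3 contains the convergence results and Section 4 the divergence results. Section 5 compares mollification with other methods. The longer proofs are in Appendix A.

## 2. SETTING AND THE POINTWISE PROBLEM

### 2.1. The Deconvolution Problem

Write $e(t)=e^{2\pi it}$, $\hat h(\xi)=\int e(-\langle x,\xi\rangle)h(x)\,dx$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The norm of $L^2(\mathbb R^d)$ is $\|\cdot\|$. We observe $n$ independent copies of $Y=X+\varepsilon$ and assume throughout:

(A1) $X$ and $\varepsilon$ are independent, with densities $f$ and $\gamma$ on $\mathbb R^d$.

(A2) $f\in L^2(\mathbb R^d)$.

(A3) $\hat\gamma\ne0$ almost everywhere.

The density of $Y$ is $g=f*\gamma$, and $\hat g_n$ is the empirical version of $\hat g$. For their rates, HMSV impose one of the conditions

$$|\hat\gamma(\xi)|\asymp(1+|\xi|)^{-a},\qquad\text{or}\qquad|\hat\gamma(\xi)|^2\asymp e^{-\kappa|\xi|^a},\tag{1}$$

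with $a,\kappa>0$. Here $\asymp$ means that the ratio lies between two positive constants.

### 2.2. Mollification

2.2.1. *The Filter.* All mollifiers below satisfy the following assumption.

**Assumption 1.** The function $\varphi$ belongs to $L^1\cap L^2$, and $\hat\varphi(\xi)=\phi(|\xi|)$, where $\phi$ decreases strictly from $1$ to $0$ and is $C^1$ on $(0,\infty)$. For some $s>0$,

$$1-\phi(t)\asymp t^s\ \text{ and }\ |t\phi'(t)|\le Ct^s\ \text{ on }(0,1],\qquad\int_1^\infty t\,\phi'(t)^2\,dt<\infty .$$

Continuity of $\phi'$ and the last condition are additions to Assumption 8 of HMSV. They hold for $\phi(t)=e^{-t^s}$, and they are not needed in Section 4.

For $0<\beta\le1$, let $\varphi_\beta=\beta^{-d}\varphi(\cdot/\beta)$ and put

$$b_\beta=1-\hat\varphi_\beta,\qquad\Phi_\beta=\frac{\overline{\hat\gamma}\,\hat\varphi_\beta}{|\hat\gamma|^2+b_\beta^2},\qquad m_\beta=\Phi_\beta\hat\gamma\in[0,1].$$

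Note that $b_\beta(\xi)\asymp\min(1,|\beta\xi|^s)$. The estimator $f_{\beta,n}$ has Fourier transform $\Phi_\beta\hat g_n$. Its expectation is the reconstruction from exact data,

$$R_\beta f(x)=\int m_\beta(\xi)\hat f(\xi)\,e(\langle x,\xi\rangle)\,d\xi .$$

Since $m_\beta\le\hat\varphi_\beta\in L^2$, this integral converges absolutely at every $x$. By (A3), $R_\beta f\to f$ in $L^2$ as $\beta\downarrow0$.

2.2.2. *Historical Background.* We draw on the theory of orthogonal series (Alexits, 1961; Olevskiĭ, 1975; Kashin and Saakyan, 1989). Comparing a smooth summation method with lacunary partial sums is an idea of Kolmogorov, Kaczmarz, and Zygmund. The almost everywhere divergence of rearranged Fourier series was announced by Kolmogorov and proved by Zahorski. Ul'yanov and Olevskiĭ extended it, and Olevskiĭ obtained it for a continuous function.

Two classical inequalities will be used without proof. The *Rademacher–Menshov inequality* states that, for orthogonal $F_1,\dots,F_N\in L^2$,

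$$\Big\|\max_{r}\Big|\sum_{\ell\le r}F_\ell\Big|\Big\|\le C\log(N+1)\Big\|\sum_{\ell\le N}F_\ell\Big\|.$$

The *Carleson–Hunt inequality* (Carleson, 1966; Hunt, 1968; see Grafakos, 2014, for the line) states that

$$\Big\|\sup_{r>0}\Big|\int_{-r}^r\hat F(\xi)e(\xi\,\cdot)\,d\xi\Big|\Big\|\le C\|F\|,\qquad F\in L^2(\mathbb R).$$

2.2.3. *Mollification as a Summation Method.* Let $\rho(\xi)=|\xi|^s/|\hat\gamma(\xi)|$. For $k\ge0$, let $\Pi_k$ be the Fourier projection onto the bounded set $\{\rho\le2^k\}$, and let $I_k=\{\beta:2^{-k-1}\le\beta^s\le2^{-k}\}$.

LEMMA 2. *For all $F\in L^2(\mathbb R^d)$,*

$$\sum_{k\ge0}\Big\|\sup_{\beta\in I_k}|R_\beta F-\Pi_kF|\Big\|^2\le C\|F\|^2 .$$

*In particular, $R_\beta F\to F$ almost everywhere if and only if $\Pi_kF\to F$ almost everywhere.*

**Proof.** By Fatou's lemma, we may assume that $\hat F$ has compact support. We use $\sup_{I_k}|w|^2\le C\int_{I_k}(|w|^2+|\beta w'|^2)\,d\beta/\beta$ and Plancherel's theorem. It then suffices to bound

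$$\sum_k\int_{I_k}\Big(|m_\beta(\xi)-1_{\{\rho(\xi)\le2^k\}}|^2+|\beta\partial_\beta m_\beta(\xi)|^2\Big)\frac{d\beta}\beta$$

uniformly in $\xi$. Put $t=\beta|\xi|$, $z=\beta^s\rho(\xi)\ge t^s$, and $y=b_\beta(\xi)/|\hat\gamma(\xi)|$, so that $m_\beta=\phi(t)/(1+y^2)$. If the indicator equals one, then $z\le1$. Otherwise, $z>1/2$.

For $t\le1$, we have $y\asymp z$, $|\beta\partial_\beta y|\le Cz$, and $1-\phi(t)+|t\phi'(t)|\le C\min(z,1)$. The integrand is therefore at most $C\min(z,1/z)^2$, which is integrable against $dz/z$.

For $t>1$, the indicator vanishes and $b_\beta\ge1-\phi(1)>0$. The integrand is then at most $C(\phi(t)^2+t^2\phi'(t)^2)$, which is integrable against $dt/t$. □

## 3. CONVERGENCE ANALYSIS

### 3.1. Convergence Under Besov Smoothness

Recall that $f\in B^u_{2,\infty}$ if $\int_{|\xi|>t}|\hat f|^2\le C(1+t)^{-2u}$ for all $t>0$.

THEOREM 3 (Arbitrary noise). *If $f\in B^u_{2,\infty}(\mathbb R^d)$ for some $u>0$, then $R_\beta f\to f$ almost everywhere.*

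**Proof.** Let $f_0$ be the part of $f$ with frequencies $|\xi|<1$, and let $f_j$ be the part with $2^{j-1}\le|\xi|<2^j$. Fix $j$, and let $v(k)$ be the measure of $\{\rho\le2^k,\ |\xi|<2^j\}$. Let $k'$ be the least index with $\lfloor v(k')\rfloor=\lfloor v(k)\rfloor$.

By the Cauchy–Schwarz inequality, $|\Pi_kf_j-\Pi_{k'}f_j|\le\|f_j\|$ everywhere. The index $k'$ takes at most $2^{(j+1)d}+1$ values. For each unit cube $Q$, the Rademacher–Menshov inequality thus gives

$$\big\|\sup_k|\Pi_kf_j|\big\|_{L^2(Q)}\le C(1+j)\|f_j\|\le C(1+j)2^{-ju}.$$

Hence $\sum_j\sup_k|\Pi_kf_j|<\infty$ almost everywhere. For each $j$, $\Pi_kf_j\to f_j$ uniformly by (A3). It follows that $\Pi_kf\to f$ almost everywhere, and Lemma 2 applies. □

### 3.2. Convergence Under a Monotone Envelope

We now drop all smoothness assumptions on $f$.

**Definition 4.** A nonincreasing function $\omega:[0,\infty)\to(0,\infty)$ is an *envelope* of the noise if

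$$\sup_{\nu\in\mathbb Z^d}\int_{\nu+[0,1)^d}\Big(\log\frac{|\hat\gamma(\xi)|}{\omega(|\xi|)}\Big)^2d\xi<\infty .$$

Each condition in (1) provides an envelope, but the definition also allows zeros. A uniform law on the line has envelope $(1+t)^{-1}$, because $\log|\sin|$ is periodic and locally square-integrable. Envelopes multiply when independent errors are added. Thus every finite sum of independent uniform, Laplace, Gaussian, and Cauchy errors has one.

THEOREM 5 (Arbitrary density). *Suppose that the noise has an envelope $\omega$, and that either $d=1$ or $\omega(t)=(1+t)^{-a}$ with $a>0$. Then $R_\beta f\to f$ almost everywhere for every $f\in L^2$. If moreover $|\hat\gamma(\xi)|\asymp\omega(|\xi|)$, then*

$$\big\|\sup_{0<\beta\le1}|R_\beta f|\big\|\le C\|f\|.\tag{2}$$

### 3.3. Position-Dependent Resolution

When (2) holds, the parameter may be chosen separately at each point. If measurable functions $\beta_n:\mathbb R^d\to(0,1]$ tend to zero pointwise, then $x\mapsto R_{\beta_n(x)}f(x)$ converges to $f$ in $L^2$ by dominated convergence. This fails for the simplest noise with zeros.

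THEOREM 6 (Uniform noise). *Let $d=1$ and $\hat\gamma=\operatorname{sinc}$. For each mollifier, there is a density $f\in L^2$ such that $\sup_{\beta\le\beta_0}|R_\beta f|\notin L^2$ for every $\beta_0\in(0,1]$.*

Since $R_\beta f(x)$ is continuous in $\beta$, the supremum is an increasing limit of finite maxima. A measurable choice $\beta(x)\le\beta_0$ with finitely many values can therefore produce an arbitrarily large $L^2$ error from exact data.

## 4. DIVERGENCE ANALYSIS

In this section, $d=1$.

### 4.1. Scrambling Noise

**Definition 7.** The noise is *scrambling* if the following holds for every $N$, every permutation $\sigma$ of $\{1,\dots,N\}$, and every $\delta\in(0,1)$. There are $A,B\in\mathbb R$, thresholds $t_1,\dots,t_N>0$, and a set $Z\subset[-1,1]$ of measure at most $\delta$, such that

$$|A|\ge1/\delta,\qquad N|B|+1\le|A|/2,\tag{3}$$

and, for all $\ell,r\in\{1,\dots,N\}$ and $\eta\in[-1,1]\setminus Z$,

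$$|\hat\gamma(A+\ell B+\eta)|\ \begin{cases}\ge t_r/\delta&\text{if }\sigma(\ell)\le r,\\ \le\delta t_r&\text{if }\sigma(\ell)>r.\end{cases}\tag{4}$$

Thus the size of $\hat\gamma$ ranks $N$ equally spaced windows in the prescribed order. It is essential that the windows have a fixed length. Since $|\hat\gamma|\le1$, condition (4) forces $t_r\le\delta$.

THEOREM 8 (Divergence everywhere). *If the noise is scrambling, there is a continuous, strictly positive density $f$, vanishing at infinity, with the following property. For every mollifier and every sequence $\beta_n\to0$ with $\inf_n\beta_{n+1}/\beta_n>0$,*

$$\limsup_{n\to\infty}|R_{\beta_n}f(x)|=\infty\qquad\text{for every }x\in\mathbb R.$$

### 4.2. Autoregressive Noise

Let $U_0,U_1,\dots$ be independent and uniform on $[-\frac12,\frac12]$. The sum $\sum_{j\ge0}q^jU_j$ has the stationary law of an AR(1) process with coefficient $q$. Only this marginal law matters here, and the observations remain independent.

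THEOREM 9. *For every $q$ with $0<|q|<1$, the law of $\sum_{j\ge0}q^jU_j$ is scrambling.*

The idea is to choose the progression at random. The fluctuations of $\log|\hat\gamma|$ at its points are asymptotically uncorrelated and jointly Gaussian. They are therefore asymptotically independent, and every ranking has positive probability.

COROLLARY 10. *Let $0<|q|<1$ and $\varepsilon=\sum_{0\le j<p}q^jU_j$, where $1\le p\le\infty$.*

1. *If $p<\infty$, then $R_\beta f\to f$ almost everywhere for every density $f\in L^2$.*
2. *If $p=\infty$, there is a bounded continuous density $f$ with the following property. For $\beta_n=n^{-\tau}$ with $0<\tau<1/(8s+2)$, we have $\mathrm E\|f_{\beta_n,n}-f\|^2\to0$. Yet, with probability one, the sequence $f_{\beta_n,n}(x)$ is unbounded for every $x\in\mathbb R$.*

**Proof.** Part 1 follows from Theorem 5. For part 2, $\hat\gamma(\xi)=\prod_j\operatorname{sinc}(q^j\xi)$ is square-integrable and has countably many zeros. Take $f$ from Theorems 8 and 9.

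Since $|\hat\gamma|^2+b_\beta^2\ge c\beta^{2s}$, we have $\|\Phi_\beta\|+\|\Phi_\beta\|_1\le C\beta^{-2s-1/2}$. The integrated variance is at most $\|\Phi_{\beta_n}\|^2/n\to0$, and the bias tends to zero in $L^2$.

Next, $\mathrm E|\hat g_n(\xi)-\hat g(\xi)|^4\le Cn^{-2}$ and Minkowski's inequality give

$$\mathrm E\sup_x|f_{\beta_n,n}(x)-R_{\beta_n}f(x)|^4\le Cn^{-2+\tau(8s+2)}.$$

The right side is summable. The stochastic error thus tends to zero uniformly, almost surely, and Theorem 8 concludes the proof. □

### 4.3. Sharpness of the Power-Type Condition

Divergence does not require zeros. For pointwise convergence, the upper bound in the first condition of (1) cannot be weakened by any increasing unbounded factor.

PROPOSITION 11. *Let $a>0$, and let $w:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a scrambling noise with*

$$(1+|\xi|)^{-a}\le\hat\gamma(\xi)\le w(|\xi|)(1+|\xi|)^{-a}.$$

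**Proof.** The identity $(1+|\xi|)^{-a}=\Gamma(a)^{-1}\int_0^\infty e^{-t|\xi|}t^{a-1}e^{-t}dt$ defines a mixture $\gamma_0$ of Cauchy densities. In particular, $\gamma_0(x)\ge c/(1+x^2)$. Fix an even $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$.

Enumerate the triples $(N,\sigma,\delta)$ with $1/\delta\in\{2,3,\dots\}$. For each, choose a large $A$, take $B=4$, and add to $\hat\gamma_0$ the function

$$\sum_{\ell=1}^Nh_\ell\,\psi(|\xi|-A-4\ell),\qquad h_\ell=A^{-a}\delta^{-3(N+1-\sigma(\ell))}.$$

If the successive values of $A$ grow fast enough, then (3) holds, all bumps have disjoint supports, and the stated upper bound holds. We can also make the sum of all heights so small that the total perturbation of $\gamma_0$ is at most $c/(1+x^2)$ in modulus. The result is a probability density.

On the $\ell$th window, $h_\ell\le\hat\gamma\le2h_\ell$. Hence (4) holds with $Z=\emptyset$ and $t_r=A^{-a}\delta^{1-3(N+1-r)}$. □

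## 5. COMPARISONS

### 5.1. Tikhonov and Spectral Cutoff

The proof of Theorem 8 uses the form of the multiplier only through

$$0\le m_\beta\le1,\qquad m_\beta\le|\hat\gamma|/b_\beta,\qquad1-m_\beta\le2b_\beta/|\hat\gamma|.\tag{5}$$

These inequalities also hold for the modified mollification of HMSV, whose multiplier is $|\hat\gamma|^2/(|\hat\gamma|^2+b_\beta^2)$. With $b_\beta$ replaced by the constant $\sqrt\alpha$, they hold for the Tikhonov multiplier $|\hat\gamma|^2/(|\hat\gamma|^2+\alpha)$ and for the cutoff $1_{\{|\hat\gamma|^2\ge\alpha\}}$.

If $\gamma\in L^2$, all these multipliers are square-integrable, and the proof applies unchanged. For the AR(1) law, one continuous density therefore makes all four methods diverge everywhere.

### 5.2. Mollification with a Weighted Penalty

The divergence can be avoided. Give the penalty a weight $\alpha$, so that the denominator of $\Phi_\beta$ becomes $|\hat\gamma|^2+\alpha b_\beta^2$. For fixed $\beta$, the resulting multiplier tends to $\hat\varphi_\beta$ in $L^2$ as $\alpha\downarrow0$.

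Choose $\alpha(\beta)$ so that the distance is at most $\beta$. This choice depends on the noise but not on $f$. The reconstruction from exact data is then within $\beta\|f\|$ of $\varphi_\beta*f$ at every point, so it converges wherever the target does. Separating the two parameters in this way follows the idea of Devroye (1989).

## 6. CONCLUSION

Mollification converges almost everywhere when the density has some Besov smoothness. It also does so when the noise has a monotone envelope, of power type if $d\ge2$. Without such conditions it can diverge everywhere, and this happens for every nontrivial AR(1) law with uniform innovations.

By Theorem 3, the continuous densities responsible are necessarily rough, so there is no conflict with the $L^2$ rates of HMSV. We have not characterized all noise laws for which convergence holds. In particular, Gaussian noise in dimension $d\ge2$, with $f$ merely in $L^2$, is not covered. There our argument would need a maximal inequality for nonlacunary spherical Fourier integrals.

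## APPENDIX A. Proofs of Theorems 5, 6, 8, and 9

We begin with a local maximal inequality for functions with sparse spectrum. In the setting of Theorem 5, put $\rho_0(\xi)=|\xi|^s/\omega(|\xi|)$. For $j\in\mathbb Z$, the set $\{\rho_0\le2^j\}$ is a centered ball, of radius $r_j$. Let $\Lambda_j$ be the corresponding Fourier projection, and let $\Lambda^*F=\sup_j|\Lambda_jF|$.

LEMMA A.1. *We have $\|\Lambda^*F\|\le C\|F\|$. If $\hat F$ vanishes outside a set $E$ that meets each lattice unit cube in measure at most $\mu$, then $\|\Lambda^*F\|_{L^2(Q)}\le C\sqrt\mu\,\|F\|$ for every unit cube $Q$.*

**Proof.** For $d=1$, the first claim is the Carleson–Hunt inequality. For a power envelope, $r_{j+1}/r_j\ge2^{1/(s+a)}$, so $\sum_j|1_{\{|\xi|\le r_j\}}-e^{-|\xi|^2/r_j^2}|^2$ is bounded. The claim then follows from Plancherel's theorem and the Hardy–Littlewood maximal inequality.

For the second claim, choose $w$ with $|w|\ge1$ on $Q$ and with $\hat w$ bounded and supported in the unit ball. Applying the Cauchy–Schwarz inequality to $\hat w*\hat H$ gives

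$$\|wH\|\le C\sqrt\mu\,\|H\|\quad\text{whenever $\hat H$ vanishes outside $E$.}\tag{A.1}$$

Let $F_j$ be the part of $F$ with frequencies $\big||\xi|-r_j\big|\le1$. Multiplication by $w$ commutes with $\Lambda_j$ on $F-F_j$. Hence

$$w\Lambda_jF=\Lambda_j(wF)+D_j,\qquad D_j=w\Lambda_jF_j-\Lambda_j(wF_j).$$

The supremum of the first term is controlled by the first claim and (A.1).

If $d=1$, then $|D_j|\le2\|\hat w\|_1\|\hat F_j\|_1\le C\sqrt\mu\,\|F\|$ everywhere, which suffices.

For a power envelope, the shells with $j\ge0$ have bounded overlap. By (A.1), $\sum_{j\ge0}\|D_j\|^2\le C\mu\|F\|^2$. For $j<0$, we have $r_j\le1$, and $|\Lambda_jF|\le C\sqrt\mu\,\|F\|$ directly. □

**Proof of Theorem 5.** For $l\in\mathbb Z$, let

$$E_l=\{\lceil\log_2\rho\rceil-\lceil\log_2\rho_0\rceil=l\},$$

and let $f_l$ be the part of $f$ with frequencies in $E_l$. Then $\Pi_kf_l=\Lambda_{k-l}f_l$.

On $E_l$, we have $|\log_2(\rho/\rho_0)|\ge|l|-1$. By Definition 4, $E_l$ meets each lattice unit cube in measure at most $C(1+|l|)^{-2}$. Lemma A.1 and orthogonality give

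$$\big\|\sup_k|\Pi_kf|\big\|_{L^2(Q)}\le C\sum_l\frac{\|f_l\|}{1+|l|}\le C\|f\|.$$

If $\hat f$ has compact support, then $\Pi_kf\to f$ uniformly. By density and the last inequality, $\Pi_kf\to f$ almost everywhere for all $f\in L^2$.

If $|\hat\gamma|\asymp\omega$, only finitely many $E_l$ are nonempty. The first claim of Lemma A.1 then bounds $\sup_k|\Pi_kf|$ in $L^2(\mathbb R^d)$. Lemma 2 transfers both conclusions to $R_\beta$. □

The next lemma is a form of the classical rearrangement of the Haar system (see Kashin and Saakyan, 1989; Karagulyan, 2007). Order the nodes of a finite binary tree by a relation $\prec$ that places each node after its left subtree and before its right subtree. Let $\mathbb T=\mathbb R/\mathbb Z$.

LEMMA A.2. *For all $M,\epsilon>0$, there are a finite binary tree $\mathcal V$ and trigonometric polynomials $d_v$, $v\in\mathcal V$, on $\mathbb T^{\mathcal V}$ such that:*

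1. *every frequency of $d_v$ has a nonzero coordinate at $v$, and zero coordinates outside $v$ and its ancestors;*
2. *$|\sum_vd_v|\le1$;*
3. *$\max_{v'}|\sum_{v\preceq v'}d_v|>M$ on an open set of measure greater than $1-\epsilon$.*

*In particular, the $d_v$ have disjoint spectra.*

**Proof.** Take the complete tree with $m^4$ levels, and put $\zeta_v=\operatorname{sign}\cos2\pi t_v$. Follow the path from the root that turns right at $v$ if $\zeta_v=1$, and left otherwise.

Set $D_v=m^{-3}\zeta_v$ if the path visits $v$ and all earlier running sums of its signs lie in $(-m^3,m^3)$. Set $D_v=0$ otherwise. These functions satisfy properties 1 and 2.

By Kolmogorov's inequality, the running sum stays in $(-m^3,m^3)$ with probability at least $1-m^{-2}$. In that event, at least $(m^4-m^3)/2$ visited nodes have sign $+1$. Each of them precedes, for $\prec$, every visited node with sign $-1$. Some partial sum is thus at least $(m-1)/2$.

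Take $m$ large, and replace the $D_v$ by Fejér means of a common high order. This preserves properties 1 and 2, and convergence in $L^1$ gives property 3. □

From now on, let

$$\chi(x)=\tfrac12\operatorname{sinc}^2x+\tfrac12\operatorname{sinc}^2(x-\tfrac12).$$

This is a strictly positive density with $|\hat\chi(\xi)|\le(1-|\xi|)_+$.

The next proof adapts the lower bounds of Karagulyan (2007) and Guo, Roos, Seeger, and Yung (2020) for maximal Hilbert transforms in the plane. The size of a frequency and its distance to $\mathbb Z$ play the roles of the two coordinates.

**Proof of Theorem 6.** Put $\Pi^*F=\sup_k|\Pi_kF|$. By Lemma 2, it suffices to find a density $f\in L^2$ with $\Pi^*f\notin L^2$, since finitely many indices $k$ contribute an $L^2$ function. Suppose that there is none. Such densities span $L^1\cap L^2$, so the uniform boundedness principle gives

$$\|\Pi^*F\|\le C_0(\|F\|+\|F\|_1),\qquad F\in L^1\cap L^2.\tag{A.2}$$

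Apply Lemma A.2 with $M=4C_0$ and $\epsilon=1/2$, and let $p=|\mathcal V|$. Number the nodes by $\iota(v)\in\{1,\dots,p\}$, with ancestors first. Let $o(v)$ be the rank of $v$ for $\prec$. For a large integer $H$, put

$$k_v=H^{p\,\iota(v)},\qquad\eta_v=H^{-o(v)}\big(k_vH^{-p^2}\big)^{s+1},\qquad\theta=H^{-1}\min_v\eta_v .$$

Both $k_v$ and $\eta_v$ grow by a factor of at least $H$ when $\iota(v)$ increases, and $\eta_v\le1/H$.

Let $w(x)=\chi(\theta x)\sum_{|j|\le K}e(jx)$. Then $\|w\|_1\le C\theta^{-1}\log K$ and $\|w\|^2\asymp K/\theta$. Choose the integer $K=K(H)$ so that $\|w\|_1\le\|w\|$. Define

$$\mathbf t(x)=\big((Kk_v+\eta_v)x\big)_{v\in\mathcal V},\qquad F_v(x)=w(x)\,d_v(\mathbf t(x)),\qquad F=\sum_vF_v .$$

By property 1, every frequency $\xi$ of $F_v$ satisfies $|\xi|\asymp Kk_v$ and $\operatorname{dist}(\xi,\mathbb Z)\asymp\eta_v$, with constants independent of large $H$. Therefore

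$$\rho(\xi)\asymp\frac{|\xi|^{s+1}}{\operatorname{dist}(\xi,\mathbb Z)}\asymp\big(KH^{p^2}\big)^{s+1}H^{o(v)}.$$

For large $H$, each sum $\sum_{v\preceq v'}F_v$ is thus of the form $\Pi_kF$.

The transform of $|w|^2$ is supported within $2\theta$ of $\mathbb Z$. Any fixed nontrivial character of $\mathbb T^{\mathcal V}$, composed with $\mathbf t$, has its frequency outside this set for large $H$. Hence the image of $|w|^2dx/\|w\|^2$ under $\mathbf t$ converges weakly to Haar measure.

By property 3, $\|\Pi^*F\|\ge M\|w\|/\sqrt2$ for large $H$. Since $|F|\le|w|$, this contradicts (A.2). □

We now remove the exceptional set from Lemma A.2, using the argument of Kahane and Katznelson (1966).

LEMMA A.3. *For every $M$, there are $c_1,\dots,c_N\in\mathbb C$ and a permutation $\sigma$ such that, for all $t\in\mathbb R$ and $|z|=1$,*

$$\Big|\sum_{\ell=1}^Nc_\ell e(\ell t)\Big|\le1,\qquad\max_r\Big|\operatorname{Re}\Big(z\sum_{\sigma(\ell)\le r}c_\ell e(\ell t)\Big)\Big|\ge M.$$

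**Proof.** Fix a large $M'$ and then a small $\epsilon$. Apply Lemma A.2 with these values, and substitute $t_v=H^{\iota(v)}t$, where $\iota$ numbers the nodes. For large integers $H$, distinct frequencies remain distinct, and the law of $(t_v)_v$ approaches Haar measure. We obtain a polynomial $P_1$ on $\mathbb T$, with $|P_1|\le1$, and an ordering of its terms. Some partial sum exceeds $M'$ in modulus at every point outside a closed set $E$ of measure less than $\epsilon$.

Choose a positive trigonometric polynomial $w$ with $w\ge1/\epsilon$ on $E$ and $\int w\le2$. Let $W$ be the analytic polynomial with real part $w$ on the circle and $W(0)=\int w$. The function $\log\frac{1+W}{1+W(0)}$ is holomorphic near the closed disc and vanishes at $0$. Its imaginary part is bounded by $\pi/2$, and its real part is at least $\log(1/(3\epsilon))$ on $E$.

Let $Q$ be a Taylor polynomial within $0.4$ of this function, and put $P_2=(Q-\overline Q)/4$. Then $|P_2|\le1$. If positive frequencies are listed first, $Q/4$ is a partial sum of $P_2$. It exceeds $M'$ in modulus on $E$ when $\epsilon$ is small.

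With integers $L$ and $L'$ large enough to separate the spectra, set

$$P_3=P_1+e(Lt)P_2,\qquad P_4=P_3+e(L't)P_3+i\,e(2L't)P_3,$$

and list the summands one after another. Then $|P_4|\le6$. At every $t$, some block of consecutive terms of $P_3$ has modulus greater than $M'$.

For $|z|=|z'|=1$, the numbers $z$, $zz'$, and $izz'^2$ cannot all be purely imaginary. By compactness, one of their real parts has modulus at least an absolute constant $c_0>0$. Thus some block of $zP_4$ has real part at least $c_0M'$ in modulus, and some partial sum has real part at least $c_0M'/2$ in modulus.

Finally, divide by $6$, shift to positive frequencies, and insert zero coefficients. □

**Proof of Theorem 8.** We construct $f$ in stages. At stage $k$, apply Lemma A.3 with

$$M_k=k\,2^{k+1}(1+L_1+\dots+L_{k-1}).$$

This gives coefficients $c_{k,\ell}$ and a permutation $\sigma_k$. Put $L_k=\sum_\ell|c_{k,\ell}|\ge M_k$.

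By the Riemann–Lebesgue lemma, we can choose $\delta_k\le1/L_k$ so small that

$$|\xi|\ge\frac1{2\delta_k}\quad\Longrightarrow\quad|\xi|\ge|A_j|\ \text{ and }\ |\hat\gamma(\xi)|\le\frac{t_{j,r}}{L_k}\quad\text{for all }j<k\text{ and all }r.\tag{A.3}$$

Let $A_k,B_k,t_{k,r}$ be given by Definition 7 for $\sigma_k$ and $\delta_k$. Set

$$F_k(x)=\chi(x)\operatorname{Re}\sum_\ell c_{k,\ell}\,e\big((A_k+\ell B_k)x\big),\qquad f=\chi+\sum_{k\ge1}2^{-k-1}F_k .$$

We have $|F_k|\le\chi$ and $\|\hat F_k\|_1\le L_k$. By (3), the frequencies of $F_k$ satisfy $|A_k|/2\le|\xi|\le3|A_k|/2$, so $\int F_k=0$. Hence $f$ is a continuous density with $\chi/2\le f\le3\chi/2$. It depends only on the noise.

Now fix the mollifier, the sequence $(\beta_n)$, and a point $x$. The constants below do not depend on $k$. For large $k$, choose $r$ by Lemma A.3 with $z=e(A_kx)$ and $t=B_kx$.

The sequence $n\mapsto b_{\beta_n}(A_k)$ starts above $\delta_k\ge t_{k,r}$ and tends to zero. Its consecutive ratios are bounded below. Thus there is a term $\beta=\beta_n$ with $b_\beta(A_k)\asymp t_{k,r}$, and then $b_\beta\asymp t_{k,r}$ on the whole spectrum of $F_k$.

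The inequalities (5) follow from $m_\beta=(1-b_\beta)|\hat\gamma|^2/(|\hat\gamma|^2+b_\beta^2)$. Together with (4), they give

$$\int_{-1}^1\big|m_\beta(A_k+\ell B_k+\eta)-1_{\{\sigma_k(\ell)\le r\}}\big|\,d\eta\le C\delta_k .$$

Since $m_\beta$ is real and even, $R_\beta$ commutes with taking real parts. Therefore

$$\Big|R_\beta F_k(x)-\chi(x)\operatorname{Re}\sum_{\sigma_k(\ell)\le r}c_{k,\ell}\,e\big((A_k+\ell B_k)x\big)\Big|\le C\delta_kL_k\le C,$$

and so $|R_\beta F_k(x)|\ge\chi(x)M_k-C$.

For $j<k$, we have $|R_\beta F_j|\le L_j$, and also $|R_\beta\chi|\le1$. For $j>k$, condition (A.3) gives $b_\beta\ge b_\beta(A_k)\ge ct_{k,r}$ and $|\hat\gamma|\le t_{k,r}/L_j$ on the spectrum of $F_j$. By (5), $|R_\beta F_j|\le C$.

The series for $f$ converges in $L^2$, and $m_\beta\in L^2$, so we may add these bounds:

$$|R_{\beta_n}f(x)|\ge\big(k\chi(x)-1\big)(1+L_1+\dots+L_{k-1})-C .$$

Since $\chi(x)>0$, the right side tends to infinity with $k$. □

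It remains to prove Theorem 9. Central limit theorems for sums $\sum_jh(\lambda^jt)$ go back to Kac (1946); see Fukuyama (1994) for real $\lambda>1$. We need a joint version along a progression whose relative spacing tends to zero. We prove it by cumulants, with the help of the following lemma.

LEMMA A.4. *Let $0<q<1$, and let $k,D\ge1$ be integers. There are $c,G>0$ with the following properties. Let $\lambda=\sum_{i=1}^pa_iq^{j_i}$, where $p\le k$, the $a_i$ are integers with $|a_i|\le D$, and $j_1\le\dots\le j_p$ are integers.*

1. *Either $\lambda=0$ or $|\lambda|\ge cq^{j_p}$.*
2. *If $\lambda=0$ and $j_{i+1}-j_i>G$, then the first $i$ terms sum to zero.*

**Proof.** We use induction on $k$, the case $k=1$ being clear. Let $c$ work for $k-1$, and choose $G$ with $kDq^G\le c/2$.

Suppose that $j_{i+1}-j_i>G$. If the first $i$ terms have a nonzero sum, its modulus is at least $cq^{j_i}$, and hence $|\lambda|\ge cq^{j_i}/2$. If they sum to zero, then $\lambda$ equals the remaining shorter sum, to which the induction hypothesis applies.

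If there is no such gap, then $q^{-j_p}\lambda$ belongs to a fixed finite set. Decreasing $c$ completes the induction. □

**Proof of Theorem 9.** By symmetry, we may take $0<q<1$. Fix $N$, $\sigma$, and $\delta$. For a large integer $J$, put $T=q^{-J}$ and

$$h(t)=-\log|2\sin\pi t|=\sum_{r\ne0}\frac{e(rt)}{2|r|},\qquad S(\xi)=\sum_{0\le j<J}h(q^j\xi).$$

The product formula for $\hat\gamma$ gives, away from its zeros and from $\xi=0$,

$$-\log|\hat\gamma(\xi)|=S(\xi)+\sum_{0\le j<J}\log(2\pi q^j|\xi|)-\log|\hat\gamma(\xi/T)|.\tag{A.4}$$

Let $V,W$ be independent with density $\operatorname{sinc}^2$, so that $\mathrm E\,e(\lambda V)=(1-|\lambda|)_+$. Set

$$A=TV,\qquad B=TW/J,\qquad\xi_\ell=A+\ell B .$$

For $j<J$, the variable $q^j\xi_\ell$ is uniform modulo one, because $q^jT>1$.

*Step 1: a central limit theorem.* We show that, for some $v\ge1/2$,

$$J^{-1/2}\big(S(\xi_1),\dots,S(\xi_N)\big)\Longrightarrow\mathcal N(0,vI_N)\qquad\text{as }J\to\infty.\tag{A.5}$$

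Let $h_R$ be the part of $h$ with $|r|\le R$. The expectation of $e((rq^j-r'q^{j'})\xi_\ell)$ vanishes unless $|rq^j-r'q^{j'}|<q^J$. For $j\le j'<J$ and given $r$, at most two nonzero integers $r'$ satisfy this inequality, and each has $|r'|\ge|r|q^{j-j'}/2$. Consequently, for every $R\ge0$,

$$\mathrm E\Big(\sum_{j<J}(h-h_R)(q^j\xi_\ell)\Big)^2\le C\sum_{j\le j'<J}q^{j'-j}\sum_{|r|>R}\frac1{r^2}\le\frac{CJ}{R+1}.\tag{A.6}$$

Fix $R\ge1$ and $y\in\mathbb R^N$, and put $\zeta_j=\sum_\ell y_\ell h_R(q^j\xi_\ell)$. These variables are bounded and centered. We may restrict their sum to $j<J'=J-\lceil J^{1/3}\rceil$, at a cost of $o(\sqrt J)$.

A mixed moment $\mathrm E\,\zeta_{j_1}\cdots\zeta_{j_p}$ is a fixed finite linear combination of terms

$$(1-T|\lambda|)_+\,(1-T|\lambda'|/J)_+,\qquad\lambda=\sum_ir_iq^{j_i},\quad\lambda'=\sum_ir_i\ell_iq^{j_i},$$

with $0<|r_i|\le R$ and $1\le\ell_i\le N$. Fix $k$, and apply Lemma A.4 with $D=RN$. We have $Tq^{J'}/J\to\infty$. For large $J$ and all $p\le k$, each displayed term therefore equals $1_{\{\lambda=\lambda'=0\}}$.

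By part 2 of the lemma, these moments factor across any gap larger than $G$ in the sorted indices. A joint cumulant of order $k$ thus vanishes whenever there is such a gap. The remaining joint cumulants are bounded, and there are $O(J)$ of them. Hence the cumulants of order $k\ge3$ of $J^{-1/2}\sum_{j<J'}\zeta_j$ tend to zero.

For $p=2$, the equations $\lambda=\lambda'=0$ force $\ell_1=\ell_2$. The variance therefore tends to $v_R|y|^2$, where

$$v_R=\sum_{m\in\mathbb Z}\ \sum_{\substack{0<|r|,|r'|\le R\\ r+r'q^m=0}}\frac1{4|rr'|}\ \ge\ \frac12 .$$

The method of moments gives the limit law $\mathcal N(0,v_R|y|^2)$. The sequence $v_R$ is nondecreasing, and it is bounded by (A.6). Letting $R\to\infty$, using (A.6) again, and applying the Cramér–Wold theorem proves (A.5).

*Step 2: control over the windows.* Let $\eta$ be uniform on $[-1,1]$ and independent of $(V,W)$. Put $L=\sum_{j<J}\log(2\pi q^j|A|)$. By (A.4),

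$$-\log|\hat\gamma(\xi_\ell+\eta)|=L+S(\xi_\ell)+\Delta_\ell,$$

where

$$\Delta_\ell=\big[S(\xi_\ell+\eta)-S(\xi_\ell)\big]+J\log\Big|1+\frac{\ell W}{JV}+\frac\eta{TV}\Big|-\log\Big|\hat\gamma\Big(V+\frac{\ell W}J+\frac\eta T\Big)\Big|.$$

The last two terms converge almost surely to finite limits. For the first, Parseval's identity gives $\|h(\cdot+t)-h\|^2_{L^2(\mathbb T)}\le C|t|$. Since each $q^j\xi_\ell$ is uniform modulo one, the bracket has $L^2$ norm at most $C\sum_jq^{j/2}<\infty$.

Thus $\max_\ell|\Delta_\ell|$ is bounded in probability. Consider the set

$$Z=\{\eta\in[-1,1]:\max_\ell|\Delta_\ell|>\sqrt J\},$$

which depends on $(V,W)$. By Fubini's theorem and Markov's inequality, it has measure at most $\delta$ with probability tending to one. Condition (3) also holds with probability tending to one.

*Step 3: choice of the progression.* By (A.5), the event

$$|J^{-1/2}S(\xi_\ell)-6\sigma(\ell)|<1\qquad\text{for all }\ell$$

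has a positive limiting probability. For large $J$, some value of $(V,W)$ therefore belongs to this event and to the two events of Step 2. Fix such a value, and put

$$t_r=\exp\big(-L-(6r+3)\sqrt J\big).$$

For $\eta\notin Z$, the number $-\log|\hat\gamma(\xi_\ell+\eta)|$ is within $2\sqrt J$ of $L+6\sigma(\ell)\sqrt J$. Hence $|\hat\gamma(\xi_\ell+\eta)|\ge e^{\sqrt J}t_r$ if $\sigma(\ell)\le r$, and $|\hat\gamma(\xi_\ell+\eta)|\le e^{-\sqrt J}t_r$ if $\sigma(\ell)>r$. This gives (4) as soon as $e^{-\sqrt J}\le\delta$. □

## REFERENCES

Alexits, G. (1961) *Convergence Problems of Orthogonal Series*. Pergamon.

Alibaud, N., P. Maréchal, & Y. Saesor (2009) A variational approach to the inversion of truncated Fourier operators. *Inverse Problems* 25, 045002.

Carleson, L. (1966) On convergence and growth of partial sums of Fourier series. *Acta Mathematica* 116, 135–157.

Carrasco, M. & J.-P. Florens (2011) A spectral method for deconvolving a density. *Econometric Theory* 27, 546–581.

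Devroye, L. (1989) Consistent deconvolution in density estimation. *Canadian Journal of Statistics* 17, 235–239.

Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Fukuyama, K. (1994) The central limit theorem for Riesz–Raikov sums. *Probability Theory and Related Fields* 100, 57–75.

Goldenshluger, A. & T. Kim (2021) Density deconvolution with non-standard error distributions: Rates of convergence and adaptive estimation. arXiv:2101.02491.

Grafakos, L. (2014) *Modern Fourier Analysis*, 3rd ed. Springer.

Guo, S., J. Roos, A. Seeger, & P.-L. Yung (2020) A maximal function for families of Hilbert transforms along homogeneous curves. *Mathematische Annalen* 377, 69–114.

Hall, P. & A. Meister (2007) A ridge-parameter approach to deconvolution. *Annals of Statistics* 35, 1535–1558.

Hohage, T., P. Maréchal, L. Simar, & A. Vanhems (2024) A mollifier approach to the deconvolution of probability densities. *Econometric Theory* 40, 320–359.

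Hunt, R.A. (1968) On the convergence of Fourier series. In *Orthogonal Expansions and Their Continuous Analogues*, pp. 235–255. Southern Illinois University Press.

Kac, M. (1946) On the distribution of values of sums of the type $\sum f(2^kt)$. *Annals of Mathematics* 47, 33–49.

Kahane, J.-P. & Y. Katznelson (1966) Sur les ensembles de divergence des séries trigonométriques. *Studia Mathematica* 26, 305–306.

Karagulyan, G.A. (2007) On unboundedness of maximal operators for directional Hilbert transforms. *Proceedings of the American Mathematical Society* 135, 3133–3141.

Karamehmedović, M., P. Maréchal, M.S. Carøe, & L. Baalbaki (2025) Multi-resolution deconvolution. arXiv:2512.23342.

Karamehmedović, M., P. Maréchal, & M. Petrov (2026) A variational mollification approach to circular deconvolution. arXiv:2609.17849.

Kashin, B.S. & A.A. Saakyan (1989) *Orthogonal Series*. American Mathematical Society.

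Olevskiĭ, A.M. (1975) *Fourier Series with Respect to General Orthogonal Systems*. Springer.

Stefanski, L.A. & R.J. Carroll (1990) Deconvolving kernel density estimators. *Statistics* 21, 169–184.
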